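\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Xs}{\mathcal X}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Hs}{\mathcal H}
\newcommand{\As}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f_\star}
\newcommand{\Lone}{\mathsf{L1}}
\newcommand{\Ltwo}{\mathsf{L2}}
\DeclareMathOperator{\osc}{osc}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Optimal Amplification for\\ Misspecified Kernelized Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

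\begin{document}
\maketitle

\begin{abstract}
The sharpest available regret bound for kernelized bandits with sup-norm misspecification $\eps$, due to Maran and Szepesv\'ari, charges $n\eps\log^{3/2}n$ for the model error over $n$ rounds. It takes $\eps$ as an input and assumes local eigendecay and bounded eigenfunctions. We reduce this charge to $(2+\eta)n\eps$ for any fixed $\eta>0$. Our algorithm does not know $\eps$, needs no bound on the eigenfunctions, and loses no logarithm in the statistical term. For Mat\'ern kernels we prove a matching lower bound: the minimax regret equals $2n\eps$ plus an excess that we determine up to constant factors, for every smoothness $\nu$ and dimension. The order of the excess is independent of $\eps$ exactly when $\nu<2$. For $\nu>2$ we also find the exponent that governs the cost of not knowing $\eps$. Finally, we obtain regret $(2+\eta)n\eps+\widetilde{\mathcal O}(\sqrt{\gamma_n n})$, where $\gamma_n$ is the maximum information gain, for every kernel with a radially non-increasing spectral density. All the upper bounds use local models only to propose points, and judge each point by its own rewards.
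\end{abstract}

\section{Introduction}

A bandit algorithm uses its model to predict rewards at points it has not tried. When the model is wrong by $\eps$, these predictions can be wrong by much more, and the regret inherits the amplified error. With $d$ linear features, an amplification of order $\sqrt d$ is unavoidable in the worst case, up to logarithms \citep{lattimore2020}. The general guarantees for kernels correspondingly contain the term $\sqrt{\gamma_n}\,n\eps$ \citep{bogunovic2021,camilleri2021}.

\citet{maran2026} showed that splitting the domain avoids most of this loss for kernels that are simple at small scales. For smoothness $\nu$ in dimension $m$, and at a fixed confidence level, the proof of their Theorem~4.3 gives
\begin{equation}\label{eq:prior}
R_n\lesssim n^{\frac{m+\nu}{m+2\nu}}\log n+n\eps\log^{3/2}n
\end{equation}
for an algorithm that is told $\eps$. The amplification in \eqref{eq:prior} still diverges, so for fixed $\eps>0$ the bound eventually exceeds the trivial one. We determine the true amplification. It is $2$, and we find the exact statistical cost of approaching this value.

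\begin{itemize}
\item Under a weaker assumption than the one behind \eqref{eq:prior}, an algorithm that does not know $\eps$ has regret at most $(2+\eta)n\eps+C_\eta n^{(m+\nu)/(m+2\nu)}$ (Theorem~\ref{thm:main}).
\item For Mat\'ern kernels, we match this bound from below, including the dependence of $C_\eta$ on $\eta$. This gives the minimax regret to second order (Theorem~\ref{thm:minimax}). For $\nu>2$, no single algorithm attains the optimal second-order term for all $\eps$, and we identify the critical exponent (Theorem~\ref{thm:adapt}).
\item The amplification $2+\eta$ is compatible with a statistical term $\widetilde{\mathcal O}(\sqrt{\gamma_n n})$ for all kernels with a radially non-increasing spectral density, whatever its rate of decay (Theorem~\ref{thm:monotone}).
\end{itemize}

Table~\ref{tab:comparison} places these results next to the earlier ones. Our subject is the dependence of the online regret on $\eps$. We claim no priority for the case $\eps=0$, and we do not revisit the offline results of \citet{maran2026}.

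\begin{table}[t]
\centering\footnotesize
\caption{Regret at a fixed confidence level. Here $r_n=n^{(m+\nu)/(m+2\nu)}$ and $\eta>0$ is any constant.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}p{0.2\linewidth}YY}
\toprule
Kernels & Earlier guarantee & This paper\\
\midrule
Eigendecay on subdomains & $\mathcal O(r_n\log n+n\eps\log^{3/2}n)$, with $\eps$ known and bounded eigenfunctions \citep{maran2026} & $(2+\eta)n\eps+\mathcal O(r_n)$, with $\eps$ unknown and no eigenfunction bound\\
\addlinespace
Mat\'ern, $\nu>2$ & As above & Minimax regret $2n\eps+\Theta\big(r_n+n^{\frac{m+2}{m+4}}\eps^{\frac{m(\nu-2)}{\nu(m+4)}}\big)$\\
\addlinespace
Radially non-increasing spectral density & $\widetilde{\mathcal O}(\sqrt{\gamma_nn}+\sqrt{\gamma_n}\,n\eps)$ \citep{camilleri2021} & $(2+\eta)n\eps+\widetilde{\mathcal O}(\sqrt{\gamma_nn})$, with $\eps$ unknown\\
\bottomrule
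\end{tabularx}
\end{table}

\section{Problem Definition}

Let $\Xs=[-1,1]^m$, and let $k$ be a nonzero continuous positive semidefinite kernel on $\Xs$ with $k(x,x)\le\kappa$. Write $\Hs$ for its reproducing kernel Hilbert space (RKHS) and $\Fs=\{h\in\Hs:\|h\|_\Hs\le B\}$. In round $t$ the learner picks $x_t\in\Xs$ and observes $y_t=f(x_t)+\xi_t$. Given $x_t$ and the past, $\xi_t$ is centered and $R$-subgaussian. The learner knows $k$, the constants $B,R>0$, and the horizon $n$.

\begin{definition}[Instances and regret]
An \emph{$\eps$-instance} consists of such a noise process and a measurable $f$ with $\sup_\Xs|f-\fs|\le\eps$ for some $\fs\in\Fs$. The regret is
\[R_n=\sum_{t=1}^n\Big(\sup_\Xs f-f(x_t)\Big).\]
\end{definition}

\citet{maran2026} compete with the best point of a finite set. Our upper bounds therefore hold for their regret too. Our lower bounds hold for it with a suitable finite set fixed in advance.

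\begin{definition}[Minimax regret]
$\mathfrak R_n(\eps,\delta)$ is the infimum of all $r$ for which some algorithm, possibly randomized and depending on $\eps$, satisfies $\Prob(R_n\le r)\ge1-\delta$ on every $\eps$-instance.
\end{definition}

Throughout, $\delta\in(0,1)$, $\iota=\log(4/\delta)$ and $n\ge\iota$. For a smoothness parameter $\nu>0$, the statistical resolution is
\[\Delta=(\iota/n)^{\frac{\nu}{m+2\nu}}\le1 .\]
We set $\gamma_n=\max_{x_1,\dots,x_n}\frac12\log\det(I+[k(x_i,x_j)]_{i,j})$ and $\osc_Sh=\max_Sh-\min_Sh$. Cubes are closed and axis-parallel. Unless stated otherwise, the constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $m$, $B$, $R$, and the kernel together with the parameters of the assumption placed on it. They never depend on $n,\delta,\eps$ or $\eta$.

\section{Online Optimization}\label{sec:online}

Some structure is needed to exclude the hard linear problems of \citet{lattimore2020}. We use the following two conditions.

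\begin{definition}[$\Lone$: Bounded local rank]
A kernel satisfies $\Lone$ with order $\nu$ if there are $p\in\mathbb N$ and $C_0>0$ with the following property. Every cube $A\subseteq\Xs$ of side $\rho$ carries a space $V_A$ of continuous functions, containing the constants and of dimension at most $p$, such that
\[\min_{v\in V_A}\,\sup_A|h-v|\le C_0\rho^\nu\qquad\text{for all }h\in\Fs.\]
\end{definition}

\begin{definition}[$\Ltwo$: Polynomial spectral tail]
A kernel satisfies $\Ltwo$ with order $\nu$ if $k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}\mathsf S(d\omega)$ for a finite symmetric measure $\mathsf S$ on $\mathbb R^m$ with $\mathsf S(|\omega|>\Omega)\lesssim\Omega^{-2\nu}$ for all $\Omega>0$.
\end{definition}

The Mat\'ern-$\nu$ kernel has spectral density $\asymp(1+|\omega|^2)^{-\nu-m/2}$, so it satisfies $\Ltwo$ with order $\nu$.

Following \citet{vakili2023}, \citet{maran2026} consider a stationary kernel whose Mercer expansion on every cube of side $\rho\le1$ satisfies
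\begin{equation}\label{eq:old}
\mu_i\lesssim\rho^\alpha i^{-s}\qquad\text{and}\qquad\|\phi_i\|_\infty\lesssim1,
\end{equation}
where $s>1$ is needed for the information gain bound that they use. If imposed for every $i\ge1$, these conditions give $k(x,x)\lesssim\rho^\alpha$ for all small $\rho$, and hence $k=0$. We therefore exempt a fixed number $p_0\ge0$ of leading terms, which only weakens the hypothesis.

\begin{proposition}\label{prop:assumptions}
Each of the following implies $\Lone$ with order $\nu=\alpha/2$.
\begin{enumerate}
\item[(a)] Both bounds in \eqref{eq:old} hold for $i>p_0$.
\item[(b)] The kernel is stationary, and its eigenvalues under the uniform probability measure on a cube of side $\rho\le1$ satisfy $\sum_{i>p_0}\mu_i\lesssim\rho^\alpha$.
\item[(c)] The kernel satisfies $\Ltwo$ with order $\alpha/2$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:prelim} contains the proof. By (b), the eigenfunction bound in \eqref{eq:old} can be dropped.

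\subsection{Domain splitting with probes and candidates}

If points are ranked by the predictions of a fitted model, the extrapolation error of that model is paid in every round. We use the model only to shorten the list of points worth trying. The relevant notion of a short list is the following.

\begin{definition}[Mesh]
A finite set $Z\subseteq\Xs$ is a \emph{$(w,g)$-mesh} for a nonempty compact set $S\subseteq\Xs$ if $\max_Zh\ge\max_Sh-g$ for every $h\in\Fs$ with $\osc_Sh\le w$.
\end{definition}

Put $u_0=\max\{1,B\sqrt\kappa\}$, so that $|h|\le u_0$ for $h\in\Fs$, and let $u_\ell=2^{-\ell}u_0$. A \emph{scheme} of rank $p$ and depth $L$ specifies three things for each level $\ell=0,\dots,L$.
\begin{enumerate}
\item A tiling $\As_\ell$ of $\Xs$ by $K_\ell$ equal dyadic cubes, called cells. Each tiling refines or equals the previous one. Cells of different levels count as distinct, and the children of $A\in\As_\ell$ are the cells of $\As_{\ell+1}$ contained in $A$.
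\item For each $A\in\As_\ell$, a space $V_A$ of continuous functions, containing the constants and of dimension at most $p$, that approximates every $h\in\Fs$ within $u_\ell$ on $A$.
\item Numbers $g_\ell\in(0,u_\ell]$ and $Q_\ell$ such that every nonempty compact subset of a level-$\ell$ cell has a $(40pu_\ell,g_\ell)$-mesh with at most $Q_\ell$ points.
\end{enumerate}
For nonempty compact $S\subseteq A$, Lemma~\ref{lem:nodes} provides $r\le p$ \emph{nodes} $z_i\in S$ and functions $c_i\in V_A$ such that
\begin{equation}\label{eq:nodes}
|c_i|\le1\quad\text{and}\quad v=\sum_{i=1}^rv(z_i)c_i\qquad\text{on $S$, for all }v\in V_A.
\end{equation}

Algorithm~\ref{alg:main} plays a finite-armed bandit whose set of arms changes over time. \emph{Probes} sit at nodes and are used to fit local models. \emph{Candidates} sit at mesh points and are never removed. Each arm $b$ has its own pull count $s_b$ and average reward $\bar y_b$, even if it shares its location with another arm. Its index is $+\infty$ when $s_b=0$, and otherwise
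\begin{equation}\label{eq:index}
\bar y_b+\frac{R^2\iota_b}{\tau_bs_b}+o_b,\qquad
(\tau_b,\iota_b,o_b)=\begin{cases}(g_\ell,\ \iota,\ -g_\ell)&\text{for a level-$\ell$ candidate,}\\ (u_\ell,\ \iota_\ell,\ 41pu_\ell)&\text{for a level-$\ell$ probe,}\end{cases}
\end{equation}
where $\iota_\ell=\iota+\log p+L-\ell$. A level-$\ell$ probe is retired after $N_\ell=\lceil2R^2\iota_\ell/u_\ell^2\rceil$ pulls. Arms that have been created and not retired are \emph{live}.

\begin{algorithm}[t]
\small
\caption{\textsc{Probe-and-Propose}}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Open}{$A,S,\ell$}
\State Create a candidate at each point of a $(40pu_\ell,g_\ell)$-mesh for $S$ of size at most $Q_\ell$
\State If $\ell<L$, create a probe at each node $z_1,\dots,z_r$ of $V_A$ on $S$
\EndProcedure
\State Call \Call{Open}{$A,A,0$} for every $A\in\As_0$
\For{$t=1,\dots,n$}
\State Pull a live arm with the largest index \eqref{eq:index}
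\If{this pull retires the last live probe of an opened triple $(A,S,\ell)$}
\State Round the probe averages to the nearest multiples $\tilde y_1,\dots,\tilde y_r$ of $u_\ell$
\State $\hat f\gets\sum_i\tilde y_ic_i$ and $S'\gets\{x\in S:\hat f(x)\ge\max_S\hat f-10pu_\ell\}$
\State Call \Call{Open}{$A',S'\cap A',\ell+1$} for every child $A'$ of $A$ that meets $S'$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The rounding ensures that only countably many sets $S$ can occur, so nodes and meshes can be fixed in advance and the algorithm is measurable. The eliminations are reliable while $u_\ell\ge\eps$. Deeper levels may discard the maximizer of $\fs$, but by then a good candidate has been created. This is why the algorithm need not know where reliability ends.

\begin{theorem}\label{thm:scheme}
Fix a scheme and an $\eps$-instance. Let $\ell_*$ be the first level with $u_\ell<\eps$, or $L$ if there is none. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
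\[
R_n\le2n\eps+3ng_{\ell_*}+C(R^2+u_0^2)\,\Xi,\qquad
\Xi=\sum_{\ell=0}^LK_\ell\Big(\frac{p^2\iota_\ell}{u_\ell}+\frac{Q_\ell\,\iota}{g_\ell}\Big),
\]
where $C$ is a universal constant.
\end{theorem}

The rank $p$ does not multiply $n\eps$. It remains to construct small meshes for sets $S$ of arbitrary shape. Lemma~\ref{lem:mesh} does so, and leads to our main upper bound.

\begin{theorem}\label{thm:main}
Assume $\Lone$ with order $\nu$, and let $\eta\in(0,1]$. There is a scheme, not depending on $\eps$, such that for every $\eps\ge0$ and every $\eps$-instance, with probability at least $1-\delta$,
\[R_n\le(2+\eta)\,n\eps+C\,\Gamma(\eta)\,n\Delta,\]
where $\Gamma(\eta)=\eta^{-p\nu/(m+2\nu)}$. Under $\Ltwo$ one can take instead
\begin{equation}\label{eq:Gamma}
\Gamma(\eta)=\begin{cases}1&\nu<2,\\ \log^{\frac{m}{2m+8}}(e/\eta)&\nu=2,\\ \eta^{-\frac{m(\nu-2)}{2(m+2\nu)}}&\nu>2.\end{cases}
\end{equation}
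\end{theorem}

Both theorems are proved in Appendix~\ref{app:regret}. For $\nu=\alpha/2$ and fixed $\delta$, the term $n\Delta$ has order $n^{(2m+\alpha)/(2m+2\alpha)}$. Thus Theorem~\ref{thm:main} improves both terms of Theorem~4.3 of \citet{maran2026}.

\subsection{Optimality for Mat\'ern kernels}

The constant $2$ and all three regimes of \eqref{eq:Gamma} are features of the problem itself.

\begin{theorem}\label{thm:minimax}
Let $k$ be the Mat\'ern-$\nu$ kernel. For all $\eps\in[0,1]$ and $\delta\le1/100$,
\[
\mathfrak R_n(\eps,\delta)-2n\eps\ \asymp\ n\Delta\cdot
\begin{cases}1&\nu<2,\\ \log^{\frac m{2m+8}}(e+\eps/\Delta)&\nu=2,\\ (1+\eps/\Delta)^{\frac{m(\nu-2)}{\nu(m+4)}}&\nu>2.\end{cases}
\]
\end{theorem}

For fixed $\eps>0$ and $\delta$, the excess has order $n^{(m+2)/(m+4)}$ for every $\nu>2$. Smoothness beyond two derivatives does not help, because the misspecification can erase all of a smooth bump except its quadratic tip.

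The upper bound in Theorem~\ref{thm:minimax} is Theorem~\ref{thm:main} with $\eta$ tuned to $\eps$. Without such tuning one can still have amplification $2+o(1)$ as $\eps/\Delta\to\infty$, together with the optimal rate at $\eps=0$. The cost is that $m+4$ becomes $m+2$ in the exponent.

\begin{theorem}\label{thm:adapt}
Let $k$ be the Mat\'ern-$\nu$ kernel with $\nu>2$, fix $\delta\le1/100$, and put $\theta_*=\frac{m(\nu-2)}{\nu(m+2)}$. For $\theta\in[0,1]$, consider the following statement. There is a constant $C_\theta$ such that, for every $n$, a single algorithm satisfies
\[\Prob\big(R_n\le2n\eps+C_\theta\,n\Delta(1+\eps/\Delta)^\theta\big)\ge1-\delta\]
for all $\eps\in[0,1]$ and all $\eps$-instances. This statement is true if $\theta>\theta_*$ and false if $\theta<\theta_*$.
\end{theorem}

Appendix~\ref{app:lower} proves these two results.

\subsection{Kernels with a monotone spectrum}

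In the offline problem, \citet{maran2026} obtain logarithmic amplification from a monotone one-dimensional spectrum, under a growth condition on the Mercer basis. Since Theorem~\ref{thm:scheme} allows the rank to grow with $n$, monotonicity also suffices online, in every dimension.

\begin{theorem}\label{thm:monotone}
Let $k(x,y)=\int_{\mathbb R^m}e^{\mathrm i\omega\cdot(x-y)}\mathsf s(\omega)\,d\omega$, where $\mathsf s\ge0$ is integrable and is a non-increasing function of $|\omega|$. For each $\eta\in(0,1]$ there is a scheme, not depending on $\eps$, such that on every $\eps$-instance, with probability at least $1-\delta$,
\[R_n\le(2+\eta)\,n\eps+C\eta^{-m}\log^{m(m+1)}(en)\sqrt{n\gamma_n\iota}.\]
\end{theorem}

The proof is in Appendix~\ref{app:monotone}. The theorem covers the squared exponential and rational quadratic kernels. Taking $\eta=1/\log(en)$ gives regret $(2+o(1))n\eps+\widetilde{\mathcal O}(\sqrt{\gamma_nn})$.

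\section{Conclusions}

For kernels with bounded local rank or a monotone spectral density, misspecification costs at most $(2+\eta)\eps$ per round, and the learner need not know $\eps$. For Mat\'ern kernels, the constant $2$ is optimal and the regret in excess of $2n\eps$ is now known up to constant factors.

These guarantees are statistical. The constants may grow quickly with $m$ and $\nu$, and we make no claim of computational efficiency. We have not settled the endpoint $\theta=\theta_*$ of Theorem~\ref{thm:adapt}, nor optimized the logarithms in Theorem~\ref{thm:monotone}. It also remains open whether product Mat\'ern kernels admit small online amplification at the rate $\widetilde{\mathcal O}(\sqrt{\gamma_nn})$.

\appendix

\section{Related Work}

\paragraph{Misspecification and localization}
The closest work is \citet{maran2026}, from which we take the problem and the principle that localization limits amplification. Their algorithm builds on the splitting rule of \citet{janz2020}. For H\"older rewards, \citet{liu2021} run a misspecified polynomial bandit in each cell of a fixed partition, with a known bias that is amplified by order $\sqrt{\log n}$. Elimination without knowledge of $\eps$ appears in \citet{lattimore2020}, \citet{bogunovic2021} and \citet{camilleri2021}, with an amplification that grows with the dimension or the information gain.

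\paragraph{Minimax rates and adaptation}
Bump constructions for well-specified kernel bandits are due to \citet{scarlett2017}, and \citet{cai2021} obtained the dependence on $\delta$. Our lower bounds add the truncation of the bump and a hidden spike. \citet{ma2026} prove that the well-specified Mat\'ern regret is $\Theta(\sqrt{n\gamma_n})$ for $\nu<2$. In that range a fixed grid with a finite-armed algorithm suffices, and such a method tolerates misspecification directly. The substance of our Mat\'ern upper bounds therefore lies in $\nu\ge2$. The negative offsets in \eqref{eq:index} are borrowed from the unbalanced indices of \citet{lattimore2015}, and the level-dependent confidence is in the spirit of \citet{audibert2009}. The negative half of Theorem~\ref{thm:adapt} follows the pattern of the lower bounds for unknown smoothness of \citet{locatelli2018} and \citet{hadiji2019}.

\paragraph{Approximation tools}
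Our nodes are Fekete points, known in online learning as barycentric spanners \citep{awerbuch2008}. The square-root gain when a maximum is discretized is familiar from polytope approximation \citep{dudley1974}. We make it uniform over all sets $S$ through the Yomdin--Gromov lemma. Appendix~\ref{app:monotone} uses the known device of applying Fekete points to powers of a polynomial \citep{bloom2012,barvinok2014}, and a convexity argument of the type introduced by \citet{berezin1972}.

\section{Proofs of Section~\ref{sec:online}}

\subsection{Preliminary results}\label{app:prelim}

Write $\Pi_D$ for the polynomials in $m$ variables of degree at most $D$.

\begin{lemma}\label{lem:nodes}
Let $S$ be nonempty and compact, let $V$ be a finite-dimensional space of continuous functions containing the constants, and let $r=\dim V|_S$. There are $z_1,\dots,z_r\in S$ and $c_1,\dots,c_r\in V$ satisfying \eqref{eq:nodes} for all $v\in V$.
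\end{lemma}
\begin{proof}
Take $v_1,\dots,v_r\in V$ whose restrictions form a basis of $V|_S$. Choose $(z_i)\in S^r$ to maximize $|\det[v_j(z_i)]|$, and note that the maximum is positive. Let $c_i(x)$ be the determinant with $z_i$ replaced by $x$, divided by the original determinant. Maximality gives $|c_i|\le1$ on $S$. Since $c_i(z_j)=\mathbf 1\{i=j\}$, the $c_i$ form a basis of $V|_S$ and the interpolation identity follows.
\end{proof}

For $\eta\in(0,1]$, define $\chi(\eta)=\eta^{1-2/\nu}$ if $\nu<2$, $\chi(\eta)=\sqrt{\log(e/\eta)}$ if $\nu=2$, and $\chi(\eta)=1$ if $\nu>2$. In all cases $\chi\ge1$. The symbol $\partial^j$ denotes any partial derivative of order $j$.

\begin{lemma}\label{lem:decomp}
Assume $\Ltwo$ and let $D=\lfloor\nu\rfloor+2$. For a cube $A\subseteq\Xs$ of side $\rho$ and $\eta\in(0,1]$, every $h\in\Fs$ can be written as $P+h_1+h_2$, where $P\in\Pi_D$, $h_1\in C^\infty(\mathbb R^m)$, and on $A$
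\[|h_1|\lesssim\rho^\nu,\qquad\rho^j|\partial^jh_1|\lesssim\chi(\eta)\rho^\nu\quad(j=1,2),\qquad|h_2|\lesssim\eta\rho^\nu.\]
\end{lemma}
\begin{proof}
The map $x\mapsto e^{\mathrm i\omega\cdot x}\in L^2(\mathsf S)$ is a feature map for $k$. Hence $h(x)=\int e^{\mathrm i\omega\cdot x}\zeta(\omega)\mathsf S(d\omega)$ with $\|\zeta\|_{L^2(\mathsf S)}\le B$. Let $h_I$ be the real part of this integral restricted to a set $I$ of frequencies. If $I$ is bounded or $j=0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\rho^{2j}|\partial^jh_I|^2\le B^2\int_I|\rho\omega|^{2j}\,\mathsf S(d\omega).
\end{equation}
By $\Ltwo$, the shell $2^i<|\rho\omega|\le2^{i+1}$ contributes $\lesssim\rho^{2\nu}4^{i(j-\nu)}$ to the right side.

Let $h_2$ be the part with $|\rho\omega|>\eta^{-1/\nu}$. Then $|h_2|\lesssim\eta\rho^\nu$ by \eqref{eq:CS} and $\Ltwo$. For the middle part, $1<|\rho\omega|\le\eta^{-1/\nu}$, sum over the shells with $1\le2^i\le\eta^{-1/\nu}$. The result is $\lesssim\rho^{2\nu}$ for $j=0$ and $\lesssim\chi(\eta)^2\rho^{2\nu}$ for $j=1,2$.

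For the low part, $|\rho\omega|\le1$, summing over $i<0$ with $j=D+1>\nu$ bounds its derivatives of order $D+1$ by $C\rho^{\nu-D-1}$. Let $P$ be its Taylor polynomial of degree $D$ at the center of $A$. On $A$, the derivatives of order $j\le2$ of the remainder are $\lesssim\rho^{\nu-j}$. Take $h_1$ to be this remainder plus the middle part.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:assumptions}]
The constants can be added to $V_A$ at the cost of one dimension. Cubes of side greater than $1/3$ are handled by enlarging $C_0$, so let $\rho\le1/3$.

(a) On $A$ we have $h=\sum_iw_i\sqrt{\mu_i}\phi_i$ with $\|w\|_2\le B$. The terms with $i>p_0$ sum to at most $B(\sum_{i>p_0}\mu_i\|\phi_i\|_\infty^2)^{1/2}\lesssim\rho^{\alpha/2}$ in absolute value.

(b) The restrictions of $\Fs$ to $A$ form the ball of radius $B$ in the RKHS of $k|_{A\times A}$. By stationarity we may therefore center $A$ at the origin, so that $3A\subseteq\Xs$. Put $\Phi(x)=k(x,\cdot)$. Let $W$ be the span of the top $p_0$ eigenvectors of $\E[\Phi(X)\otimes\Phi(X)]$, with $X$ uniform on $3A$, and let $d(x)$ be the distance from $\Phi(x)$ to $W$. The hypothesis gives $\E\,d(X)^2\lesssim\rho^\alpha$. We turn this into a pointwise bound.

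Fix $x\in A$ and draw $v$ uniformly from $[0,\rho/(p_0+1)]^m$. For each integer $j$ with $1\le|j|\le p_0+1$, the point $x+jv$ is uniform on a subcube of $3A$ of side at least $\rho/(p_0+1)$. Hence $\E\,d(x+jv)^2\lesssim\rho^\alpha$, and some $v$ satisfies $d(x+jv)\lesssim\rho^{\alpha/2}$ for all these $j$.

The projections onto $W$ of $\Phi(x+jv)$, $j=1,\dots,p_0+1$, are linearly dependent. So there are coefficients $\beta_j$ and an index $i$ with $\beta_i=1=\max_j|\beta_j|$ and $\|\sum_j\beta_j\Phi(x+jv)\|_\Hs\lesssim\rho^{\alpha/2}$. By stationarity, $\sum_j\beta_j\Phi(x+(j-i)v)$ has the same norm. In this sum $\Phi(x)$ has coefficient one, and every other term is within $C\rho^{\alpha/2}$ of $W$. Therefore $d(x)\lesssim\rho^{\alpha/2}$. Finally, $h\in\Fs$ differs at $x$ from its projection onto $W$ by at most $Bd(x)$.

(c) Apply Lemma~\ref{lem:decomp} with $\eta=1$ and take $V_A=\Pi_D$.
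\end{proof}

We use the $C^2$ case of the algebraic lemma of Yomdin and Gromov; see \citet[Theorem~1]{binyamini2021}. The form below follows by rescaling the cube, splitting each weak inequality into an equation and a strict inequality, and adding dummy variables to charts of lower dimension.

\begin{theorem}[Yomdin--Gromov]\label{thm:YG}
Let $Y\subseteq[-1,1]^N$ have dimension at most $m$ and be defined by at most $\beta$ polynomial equations and inequalities, each of degree at most $\beta$. Then $Y$ is covered by the images of at most $C(N,m,\beta)$ maps $\varphi:(0,1)^m\to Y$ of class $C^2$, whose partial derivatives of orders one and two are bounded by $C(N,m,\beta)$. The constant does not depend on the coefficients of the polynomials.
\end{theorem}

\begin{lemma}[Mesh size]\label{lem:mesh}
Assume $\Lone$. Let $A\subseteq\Xs$ be a cube of side $\rho$ with $C_0\rho^\nu\le u$, let $S\subseteq A$ be nonempty and compact, and let $\eta\in(0,1]$. Then $S$ has a $(40pu,\eta u/3)$-mesh of size $\lesssim Q(\eta)$, where
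\[Q(\eta)=\eta^{-m/\nu-p}\quad\text{in general},\qquad Q(\eta)=(\chi(\eta)/\eta)^{m/2}\quad\text{under }\Ltwo.\]
\end{lemma}
\begin{proof}
Dividing $\eta$ by a constant changes $Q(\eta)$ by at most a constant factor. It is thus enough to find a set $Z$ of size $\lesssim Q(\eta)$ with $\max_Sh-\max_Zh\lesssim\eta u$ for all $h\in\Fs$ with $\osc_Sh\le40pu$.

\emph{General case.} Split $A$ into $\lceil\eta^{-1/\nu}\rceil^m$ equal cubes $A'$. Whenever $S'=S\cap A'$ is nonempty, apply Lemma~\ref{lem:nodes} to $V_{A'}$ on $S'$, obtaining $c=(c_1,\dots,c_r):S'\to[-1,1]^r$. Divide $[-1,1]^r$ into at most $\lceil2/\eta\rceil^p$ boxes of side at most $\eta$. For each box that meets $c(S')$, put one preimage in $Z$.

Given $h$, take $v\in V_{A'}$ within $\eta u$ of $h$ on $A'$, so that $\osc_{S'}v\le42pu$. If $x,x'\in S'$ are mapped to the same box, then \eqref{eq:nodes} applied to $v-v(z_1)$ gives
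\[|v(x)-v(x')|\le\sum_i|v(z_i)-v(z_1)|\,|c_i(x)-c_i(x')|\le42p^2\eta u.\]
Hence $|h(x)-h(x')|\lesssim\eta u$, as required.

\emph{Under $\Ltwo$.} Rescale $A$ to $[0,1]^m$ and take $D$ from Lemma~\ref{lem:decomp}. Apply Lemma~\ref{lem:nodes} to $\Pi_D$ on $S$. Let $(d_j)$ be a basis of the polynomials in $\Pi_D$ that vanish on $S$, and set
\[Y=\big\{(x,c(x)):x\in[0,1]^m,\ |c_i(x)|\le1\text{ and }d_j(x)=0\text{ for all }i,j\big\}\subseteq[-1,1]^{m+r}.\]
This set is compact, has dimension at most $m$, and contains $(x,c(x))$ for every $x\in S$. The number and degrees of its defining conditions are bounded in terms of $m$ and $D$. Theorem~\ref{thm:YG} therefore covers it by $\lesssim1$ charts $\varphi$. Each chart is Lipschitz, so it extends continuously to a map $[0,1]^m\to Y$. Put on $[0,1]^m$ the grid of spacing $t=1/\lceil\sqrt{\chi(\eta)/\eta}\,\rceil$, boundary included. Let $Z$ consist of the $x$-components of the images of the grid points under all charts. Then $|Z|\lesssim Q(\eta)$, and $Z$ does not depend on $h$.

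Write $h=P+h_1+h_2$ as in Lemma~\ref{lem:decomp}. Then $\osc_SP\lesssim u$. Define
\[F(x,y)=P(z_1)+\sum_i\big(P(z_i)-P(z_1)\big)y_i+h_1(x).\]
The polynomial $P-P(z_1)-\sum_i(P(z_i)-P(z_1))c_i$ lies in $\Pi_D$ and vanishes on $S$, so it is a combination of the $d_j$. Consequently $F(x,y)=h(x)-h_2(x)$ for every $(x,y)\in Y$.

In the rescaled variables, the first and second derivatives of $F$ are $\lesssim\chi(\eta)u$ on $Y$. By the chain rule, the Hessian of $F\circ\varphi$ has operator norm at most some $\Lambda\lesssim\chi(\eta)u$ on $(0,1)^m$. For any $v\in[0,1]^m$, the function $F\circ\varphi+\Lambda|\cdot-v|^2$ is then convex, and by continuity it is convex on the closed cube. Its value at $v$ is at most its value at some vertex $v'$ of a grid cell containing $v$. Thus
\[F(\varphi(v))\le F(\varphi(v'))+\Lambda mt^2\le F(\varphi(v'))+C\eta u.\]
Since the charts cover $Y$ and $|h_2|\lesssim\eta u$, we conclude that $\max_Sh\le\max_Zh+C\eta u$.
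\end{proof}

\subsection{Regret bound}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Let $x^\star$ maximize $\fs$, and put $M=\fs(x^\star)$ and $T=M-\eps-3g_{\ell_*}$. Fix a chain of cells $A_0\supseteq\dots\supseteq A_L$ containing $x^\star$, with $A_\ell\in\As_\ell$. If $A_{\ell_*}$ is opened, let $b^\star$ be its first candidate with the largest value of $\fs$.

\textbf{Step 1: concentration.}
Label the potential arms by cell, type and serial number. There are at most $pK_\ell$ probe labels and $Q_\ell K_\ell$ candidate labels at level $\ell$, and the parameters in \eqref{eq:index} are determined by the label. Let $W_b$ be the running sum of the noise in the pulls of $b$. The arm pulled in a round is chosen before that round's noise is drawn. So each of the two processes $\exp\big(2\tau_bR^{-2}(\pm W_b-\tau_bs_b)\big)$ is a nonnegative supermartingale that starts at one. Define
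\[E_b^\pm=\tau_bR^{-2}\max_{\text{times }0,\dots,n}(\pm W_b-\tau_bs_b)\ge0.\]
Ville's inequality gives $\Prob(E_b^\pm\ge x)\le e^{-2x}$, and hence $\E\exp(E_b^\pm)\le2$. The same holds for $b^\star$, whose identity is determined before its first pull. Consider the following events.
\begin{enumerate}
\item[(i)] $E_b^\pm\le\iota_\ell$ for all probes $b$ of $A_\ell$ and all $\ell<L$, and $E^-_{b^\star}\le\iota$.
\item[(ii)] $\sum_bE_b^+/\tau_b\le\iota\sum_b1/\tau_b$, where the sums run over all labels.
\end{enumerate}
Event (i) fails with probability at most $\sum_{\ell<L}2pe^{-2\iota_\ell}+e^{-2\iota}\le2e^{-2\iota}\le\delta/2$. By Jensen's inequality, the average $\bar E$ of the $E_b^+$ with weights proportional to $1/\tau_b$ satisfies $\E e^{\bar E}\le2$. So (ii) fails with probability at most $2e^{-\iota}=\delta/2$. From now on, assume both events hold.

\textbf{Step 2: the chain survives to level $\ell_*$.}
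We claim that if $\ell\le\ell_*$ and $A_\ell$ is opened with the set $S$, then
\begin{equation}\label{eq:invariant}
x^\star\in S\qquad\text{and}\qquad\fs\ge M-40pu_\ell\ \text{ on }S.
\end{equation}
We also claim that, for $\ell<\ell_*$, the cell $A_{\ell+1}$ is opened as soon as all probes of $A_\ell$ are retired.

At level $0$, \eqref{eq:invariant} holds because $|\fs|\le u_0$. Suppose it holds at a level $\ell<\ell_*$, so that $\eps\le u_\ell$, and suppose the probes of $A_\ell$ are retired. By (i), the average noise of each probe is at most $u_\ell+R^2\iota_\ell/(u_\ell N_\ell)\le\frac32u_\ell$ in absolute value. After rounding, $|\tilde y_i-f(z_i)|\le2u_\ell$. Take $v\in V_{A_\ell}$ within $u_\ell$ of $\fs$. Then $|\tilde y_i-v(z_i)|\le4u_\ell$, and \eqref{eq:nodes} gives
\[|\hat f-\fs|\le4pu_\ell+u_\ell\le5pu_\ell\quad\text{on }S.\]
It follows that $\hat f(x^\star)\ge M-5pu_\ell\ge\max_S\hat f-10pu_\ell$. So $x^\star\in S'$ and $A_{\ell+1}$ is opened. Every $x\in S'$ satisfies
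\[\fs(x)\ge\hat f(x^\star)-15pu_\ell\ge M-20pu_\ell=M-40pu_{\ell+1}.\]
This proves both claims.

\textbf{Step 3: every pulled arm has index at least $T$.}
At the start of a round, let $\ell\le\ell_*$ be the largest level for which $A_\ell$ has been opened. If $\ell<\ell_*$, then by Step 2 the cell $A_\ell$ has a live probe, at a point $z$ say. By (i) and \eqref{eq:invariant}, its index is at least
\[f(z)-u_\ell+41pu_\ell\ge M-\eps\ge T.\]
If $\ell=\ell_*$, then \eqref{eq:invariant} and the mesh property show that $b^\star$ sits at a point $z$ with $\fs(z)\ge M-g_{\ell_*}$. By (i), its index is at least $f(z)-2g_{\ell_*}\ge T$. In both cases the largest index is at least $T$.

\textbf{Step 4: the cost of one arm.}
Suppose that arm $b$, located at $z$, is pulled $s+1$ times in total. If $s\ge1$, Step 3 applied to its last pull gives, with $W_b$ evaluated just before that pull,
\[s\,(T-f(z))\le W_b+\frac{R^2\iota_b}{\tau_b}+o_bs\le\frac{R^2(E_b^++\iota_b)}{\tau_b}+(o_b+\tau_b)s.\]
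The resulting inequality is trivial for $s=0$. The last term vanishes for a candidate. For a level-$\ell$ probe we have $s\le N_\ell-1$, so that term is at most $84pR^2\iota_\ell/u_\ell$. The last pull itself contributes $T-f(z)\le M-\fs(z)\le2u_0\le2u_0^2/\tau_b$.

Summing over all labels and using (ii), we obtain $\sum_t(T-f(x_t))\le C(R^2+u_0^2)\Xi$ with a universal $C$. The theorem follows because $\sup f\le M+\eps=T+2\eps+3g_{\ell_*}$.
\end{proof}

\paragraph{Tuning}
Let $\eta\in(0,1]$ and a target accuracy $a>0$ be given. If $a\ge u_0$, every algorithm has $R_n\le2n\eps+2na$, which suffices for the results below. Otherwise put $\bar\eta=\max\{\eta,a/u_0\}\le1$, let $L\ge0$ be minimal with $\bar\eta u_L\le a$, and set $g_\ell=\bar\eta u_\ell/3$. Then
\begin{equation}\label{eq:tuning}
a/2<\bar\eta u_L\le a\qquad\text{and}\qquad3g_{\ell_*}\le\eta\eps+a.
\end{equation}
The first claim follows from minimality and $\bar\eta u_0\ge a$. The second is clear if $\ell_*=L$. If $\ell_*<L$, then $u_{\ell_*}<\eps$, and $L\ge1$ forces $\bar\eta=\eta$.

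\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases of Lemma~\ref{lem:mesh}, the function $\Gamma$ of the theorem is non-increasing and satisfies
\begin{equation}\label{eq:GammaQ}
\Gamma(\eta)^{2+m/\nu}=\eta^{m/\nu}Q(\eta).
\end{equation}
Use the tuning with $a=\Delta\Gamma(\eta)$. Let $\As_\ell$ consist of the dyadic cubes with the largest side $\rho\le2$ for which $C_0\rho^\nu\le u_\ell$, and take the spaces $V_A$ from $\Lone$. Then $K_\ell\lesssim u_\ell^{-m/\nu}$, and Lemma~\ref{lem:mesh} allows $Q_\ell\lesssim Q(\bar\eta)$. Since $\iota_\ell\lesssim\iota(1+L-\ell)$, the sum $\Xi$ is dominated by its last level. By \eqref{eq:tuning}, \eqref{eq:GammaQ} and $\Delta^{2+m/\nu}=\iota/n$,
\[\Xi\lesssim\frac{\iota\,Q(\bar\eta)\,u_L^{-m/\nu}}{\bar\eta u_L}\lesssim\iota\,\Gamma(\bar\eta)^{2+m/\nu}a^{-1-m/\nu}\le na.\]
Theorem~\ref{thm:scheme} and \eqref{eq:tuning} now give $R_n\le(2+\eta)n\eps+Cna$.
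\end{proof}

\subsection{Proofs for Mat\'ern kernels}\label{app:lower}

The lower bounds use independent $\mathcal N(0,R^2)$ noise. We write $\Prob_f$ for the law of the interaction under the reward function $f$.

\begin{lemma}\label{lem:hide}
Fix an algorithm, $\delta\le1/100$, $\eps\ge0$ and a bounded measurable $f_0$. Let $q\ge0$ be continuous on $\Xs$ with maximum $G>0$, and let $N$ count the queries in $\{q>0\}$. Let $\mathcal E$ be an event determined by the queries. Suppose that
\[\Prob_{f_0}(\mathcal E)\ge\tfrac12\qquad\text{and}\qquad G^2\,\E_{f_0}N\le\tfrac12R^2\log(1/\delta).\]
Then there is a point $w$ with $q(w)\ge3G/4$ such that, for $f=f_0+q+2\eps\mathbf 1_{\{w\}}$,
\[\Prob_f(\mathcal E\text{ holds and $w$ is never queried})>\delta.\]
\end{lemma}
\begin{proof}
By the chain rule, $\mathrm{KL}(\Prob_{f_0}\|\Prob_{f_0+q})\le G^2\E_{f_0}N/(2R^2)\le\frac14\log(1/\delta)$. By data processing, this divergence is at least $\frac12\log(1/\Prob_{f_0+q}(\mathcal E))-\log2$. Hence $\Prob_{f_0+q}(\mathcal E)\ge\sqrt\delta/4$.

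Fix $2n$ distinct points at which $q\ge3G/4$. Every trajectory misses at least half of them. So for one of these points $w$, the event in the statement has $\Prob_{f_0+q}$-probability at least $\sqrt\delta/8>\delta$. Changing the reward at $w$ does not alter the probability of this event.
\end{proof}

Let $\phi(x)=\exp(-|x|^2/(1-|x|^2))$ for $|x|<1$, and $\phi(x)=0$ otherwise. This function is smooth, $\phi(0)=1$, and $0\le\phi(x)\le1-\min\{1,|x|^2\}$. The spectral representation of the Mat\'ern kernel shows that, for smooth compactly supported $\psi$ and any $z$,
\begin{equation}\label{eq:sobolev}
\|\psi(\cdot-z)\|_\Hs^2\lesssim\int(1+|\omega|^{2\nu+m})\,|\hat\psi(\omega)|^2\,d\omega.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Take $\Gamma$ from \eqref{eq:Gamma}. The function $\Gamma(\eta)/\eta$ decreases continuously from $\infty$ to $1$ on $(0,1]$. Define $\eta_*$ by $\Gamma(\eta_*)/\eta_*=\max\{1,\eps/\Delta\}$, and put $a=\Delta\Gamma(\eta_*)$.

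The right side of the theorem is $\asymp na$. This is immediate for $\nu<2$. For $\nu=2$ it follows from $\log(e/\eta_*)\asymp\log(e+\eps/\Delta)$. For $\nu>2$, write $\Gamma(\eta)=\eta^{-\beta}$. Then $\Gamma(\eta_*)=\max\{1,\eps/\Delta\}^{\beta/(1+\beta)}$, and $\frac\beta{1+\beta}=\frac{m(\nu-2)}{\nu(m+4)}$. Since $\eta_*\eps\le a$, Theorem~\ref{thm:main} gives $\mathfrak R_n\le2n\eps+Cna$. We turn to the lower bound.

\textbf{Part 1: a bump with a narrow tip.}
Let $(u,\eta)=(\Delta,1)$ if $\nu<2$ or $\eps\le\Delta$, and let $(u,\eta)=(\eps,\eta_*)$ otherwise. In both cases $u\le1$ and $\eta u=a=\Delta\Gamma(\eta)$. With $Q(\eta)=(\chi(\eta)/\eta)^{m/2}$, identity \eqref{eq:GammaQ} gives
\begin{equation}\label{eq:count}
u^{-m/\nu}Q(\eta)=na^2/\iota.
\end{equation}
Put $J=1+\lfloor\log_4(1/\eta)\rfloor$ if $\nu=2$, and $J=1$ otherwise. Then $\sqrt J\asymp\chi(\eta)$. With $\rho=u^{1/\nu}/4$, $\rho_j=2^{-j}\rho$ and a constant $c\in(0,1]$ to be chosen, define
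\[\psi(x)=\frac c{\sqrt J}\sum_{j=0}^{J-1}\rho_j^\nu\,\phi(x/\rho_j),\qquad H=\psi(0)\le\tfrac43c\rho^\nu.\]
Let $\lambda(t)=\min\{t,1/t\}$. Since $\hat\phi$ is bounded and decays rapidly,
\[|\omega|^{\nu+m}|\hat\psi(\omega)|\lesssim cJ^{-1/2}\sum_j\lambda(\rho_j|\omega|).\]
The last sum is bounded by an absolute constant. Also, $\int\lambda(\rho_j|\omega|)|\omega|^{-m}d\omega$ is finite and independent of $\rho_j$. Hence $\int|\omega|^{2\nu+m}|\hat\psi|^2\lesssim c^2$. As $\|\psi\|_{L^2}\lesssim c$, \eqref{eq:sobolev} shows that all translates of $\psi$ lie in $\Fs$ when $c$ is small.

Set $G=c\eta\rho^\nu=c4^{-\nu}a$ and $r=\rho\sqrt\eta\,J^{-1/4}$. We have $r\le\rho_j$ for all $j<J$. So, for $|x|\ge r$,
\[H-\psi(x)\ge\frac c{\sqrt J}\sum_{j<J}\rho_j^{\nu-2}r^2=G,\]
where the equality uses that $\nu=2$ or $J=1$. Thus the tip $(\psi-H+G)_+$ has height $G$ and vanishes outside the open ball of radius $r$. Moreover $0\le H-G\le\eps$. Indeed, $H=G$ if $\eta=1$, and otherwise $\nu\ge2$ and $H\le u=\eps$.

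\textbf{Part 2: hiding the tip.}
The domain contains $K=\lfloor1/r\rfloor^m\ge4$ disjoint open balls of radius $r$, and $K\gtrsim na^2/\iota$ by \eqref{eq:count}. Run any algorithm on the constant function $f_0=H-G-\eps$. Some ball, with center $z$, receives at most $n/K$ queries in expectation. Let $\fs=\psi(\cdot-z)$ and $q=(\fs-H+G)_+$. Let $\mathcal E$ be the event that this ball receives at most $n/2$ queries. Then $\Prob_{f_0}(\mathcal E)\ge1/2$ by Markov's inequality, and $G^2n/K\lesssim c^2\log(1/\delta)$. For small $c$, Lemma~\ref{lem:hide} applies and provides $w$ and $f$.

Away from $w$,
\[f-\fs=H-G-\eps-\min\{\fs,H-G\}\in[-\eps,0],\]
and at $w$ this difference equals $\eps$. So $f$ is an $\eps$-instance. On the event of Lemma~\ref{lem:hide}, we have $\sum_tq(x_t)\le nG/2$ and
\[R_n\ge\sum_t\big(f(w)-f(x_t)\big)\ge2n\eps+\tfrac34nG-\tfrac12nG.\]
Therefore $\mathfrak R_n\ge2n\eps+nG/4$, and $G\asymp a$.
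\end{proof}

The competitor $w$ above belongs to a set of $2nK$ points that does not depend on the algorithm. This justifies the earlier remark on finite competitor sets, and the same applies to the next proof.

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Constants in this proof may also depend on $\theta$ and $\delta$.

\emph{The case $\theta>\theta_*$.} Use the cells and spaces from the proof of Theorem~\ref{thm:main}. Let $L$ be minimal with $u_L\le\Delta$, so that $u_L>\Delta/2$, and put $3g_\ell=u_L^{1-\theta}u_\ell^\theta$. Then $3g_{\ell_*}\le\Delta(1+\eps/\Delta)^\theta$. At level $\ell=L-j$, Lemma~\ref{lem:mesh} with $\eta=2^{-j(1-\theta)}$ allows $Q_\ell\lesssim2^{j(1-\theta)m/2}$. Hence
\[\Xi\lesssim\iota\Delta^{-1-m/\nu}\sum_{j\ge0}\Big((1+j)2^{-j(1+m/\nu)}+2^{-j(1+m/2)(\theta-\theta_*)}\Big)\lesssim n\Delta,\]
and Theorem~\ref{thm:scheme} proves the statement.

\emph{The case $\theta<\theta_*$.} Suppose the statement holds with some $C_\theta\ge1$, and let $n$ be large. Fix $c\in(0,1]$ such that all translates of $c\phi$ have norm at most $B/2$. For a small constant $c_1>0$, put
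\[G=c_1(n\Delta)^{-\frac2{m+2}}\asymp\Delta^{1-\theta_*},\qquad\eps=c-G,\qquad f_0(x)=\tfrac G4\phi(2x),\qquad n_0=\frac{4C_\theta n\Delta}G.\]
For large $n$ we have $\eps\in(0,1]$, $\|f_0\|_\Hs\le B/2$ and $1\le n_0\le n/4$. Let $U=\{|x|\le1/2\}$, and let $\mathcal E$ be the event that at most $n_0$ queries fall outside $U$. The function $f_0$ is a $0$-instance on which each such query costs $G/4$. Hence $\Prob_{f_0}(\mathcal E)\ge1-\delta$.

Modify the algorithm so that it queries only the origin once $\mathcal E$ has failed. This does not change the law of the trajectories in $\mathcal E$ under any reward function. The modified algorithm makes at most $2n_0$ queries outside $U$.

The tip $(c\phi-\eps)_+$ has height $G$ and vanishes outside the open ball of radius $\sqrt{G/c}$. The set $\Xs\setminus U$ contains $K\gtrsim G^{-m/2}$ disjoint such balls. Under $f_0$, one of them, with center $z$, receives at most $2n_0/K$ queries in expectation. Moreover,
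\[G^2n_0/K\lesssim C_\theta\,n\Delta\,G^{1+m/2}=C_\theta\,c_1^{1+m/2}.\]
So for small $c_1$, Lemma~\ref{lem:hide} applies with $q=(c\phi(\cdot-z)-\eps)_+$. The resulting $f$ is within $\eps$ of $\fs=f_0+c\phi(\cdot-z)\in\Fs$, because $\fs-f=\min\{c\phi(\cdot-z),\eps\}$ away from $w$ and $f(w)-\fs(w)=\eps$.

On the event of the lemma, $\sum_tf(x_t)\le nG/4+n_0G\le nG/2$, while $f(w)\ge2\eps+3G/4$. So the original algorithm has $R_n\ge2n\eps+nG/4$ with probability greater than $\delta$. The assumed statement then forces $\Delta^{1-\theta_*}\lesssim\Delta^{1-\theta}$, which fails as $n\to\infty$.
\end{proof}

\subsection{Proofs for monotone spectra}\label{app:monotone}

\begin{lemma}\label{lem:gain}
Under the assumptions of Theorem~\ref{thm:monotone}, there is $\Omega\ge0$ such that
\[1+\Omega^m+n\int_{|\omega|>\Omega}\mathsf s(\omega)\,d\omega\lesssim\gamma_n.\]
\end{lemma}
\begin{proof}
First, $\gamma_n\ge\gamma_1>0$. Let $\Phi(x)=k(x,\cdot)$, $V_t=I+\sum_{i\le t}\Phi(x_i)\otimes\Phi(x_i)$ and $\sigma_t^2(x)=\langle\Phi(x),V_t^{-1}\Phi(x)\rangle$, where each $x_t$ maximizes $\sigma_{t-1}$. Then
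\[\sum_{t\le n}\log\big(1+\sigma_{t-1}^2(x_t)\big)=\log\det V_n\le2\gamma_n.\]
Since $\sigma_t^2\le\kappa$ is non-increasing in $t$, this gives $n\sup_x\sigma_n^2(x)\lesssim\gamma_n$. For $X$ uniform on $\Xs$ and $\Sigma=\E[\Phi(X)\otimes\Phi(X)]$, it follows that
\[\log\det(I+n\Sigma)\le\log\det(V_n+n\Sigma)\le\log\det V_n+n\,\E\,\sigma_n^2(X)\lesssim\gamma_n.\]

The operator $\Sigma$ has the same nonzero eigenvalues as the integral operator $\mathcal T$ of $k$ on the complex space $L^2(\Xs)$ with the uniform probability measure. For each $v\in[0,\pi)^m$, the functions $e^{\mathrm i(v+\pi j)\cdot x}$, $j\in\mathbb Z^m$, form an orthonormal basis of this space. Let $\mathcal T_v$ be diagonal in this basis, with eigenvalues $\pi^m\mathsf s(v+\pi j)$. The trace of $\mathcal T_v$ is integrable in $v$, and the spectral representation of $k$ says that $\mathcal T$ is the average of $\mathcal T_v$ over $v$. By concavity of $\log\det(I+n\,\cdot)$ on positive trace-class operators,
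\[\log\det(I+n\mathcal T)\ge\pi^{-m}\int_{\mathbb R^m}\log\big(1+n\pi^m\mathsf s(\omega)\big)\,d\omega\gtrsim\int_{\mathbb R^m}\min\{1,n\mathsf s(\omega)\}\,d\omega.\]
The set $\{n\mathsf s>1\}$ is a bounded ball centered at the origin, possibly empty. Take $\Omega$ to be its radius, or zero if it is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Take $\Omega$ from Lemma~\ref{lem:gain}. At every level, use the dyadic cubes with the largest side not exceeding $1/(1+\Omega)$. There are $K\lesssim\gamma_n$ of them. Let $D=\lceil\log(en)\rceil$, $V_A=\Pi_D$ and $p=(D+1)^m$.

Split $h\in\Fs$ at frequency $\Omega$, as in Lemma~\ref{lem:decomp}. By \eqref{eq:CS} with $j=0$ and Lemma~\ref{lem:gain}, the high part is $\lesssim\sqrt{\gamma_n/n}$. On a cell with center $x_0$, the low frequencies satisfy $|\omega\cdot(x-x_0)|\le\sqrt m$. Expanding the exponential to degree $D$ therefore approximates the low part within $B\sqrt\kappa\,m^{(D+1)/2}/(D+1)!\lesssim1/n$. So on each cell, every $h\in\Fs$ is within $e_0\lesssim\sqrt{\gamma_n/n}$ of some $P\in\Pi_D$. Put
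\[j=\lceil D(252mp/\eta)^2\rceil,\qquad Q=(jD+1)^m,\qquad a=C_1\sqrt{Q\gamma_n\iota/n},\]
where the constant $C_1\ge1$ is large enough that $a\ge24e_0$. Use the tuning of Appendix~\ref{app:regret} with this $a$. By \eqref{eq:tuning}, $e_0\le g_\ell/4\le u_\ell$ at every level, so the spaces $V_A$ are admissible.

We check that $Q_\ell=Q$ is admissible. Given a nonempty compact subset $S$ of a level-$\ell$ cell, let $Z$ be the set of nodes of $\Pi_{jD}$ on $S$. Then $|Z|\le Q$. Suppose that $\osc_Sh\le40pu_\ell$, so that $\osc_SP\le42pu_\ell$. Applying \eqref{eq:nodes} to $(P-\min_SP)^j$ gives $(\osc_SP)^j\le Q\,(\max_ZP-\min_SP)^j$. Using $1-e^{-x}\le x$ and $\log(1+x)\le\sqrt x$, we get
\[\max_SP-\max_ZP\le(1-Q^{-1/j})\osc_SP\le m\sqrt{D/j}\cdot42pu_\ell\le\frac{\eta u_\ell}6\le\frac{g_\ell}2.\]
Passing from $P$ to $h$ loses at most $2e_0\le g_\ell/2$. Hence $Z$ is a $(40pu_\ell,g_\ell)$-mesh for $S$.

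Finally, $p^2\log(ep)\lesssim Q$, so \eqref{eq:tuning} yields $\Xi\lesssim KQ\iota/a\lesssim na$. Theorem~\ref{thm:scheme} gives $R_n\le(2+\eta)n\eps+Cna$, and $\sqrt Q\lesssim\eta^{-m}\log^{m(m+1)}(en)$ completes the proof.
\end{proof}

\end{document}
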